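\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Generic non-existence of strong optimal controls for elliptic regime-switching systems with finitely many actions and volatility jumps of rank at least two}
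\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon control of a uniformly elliptic regime-switching diffusion in dimension $d\ge2$ with smooth bounded coefficients. Finitely many actions, which may be mixed, act on the drift, the symmetric diffusion matrix and the transition rates. Suppose that no two diffusion matrices available at the same state differ by a matrix of rank one. We prove the following alternative. Either the diffusion matrix is uncontrolled, and an optimal feedback with a strong solution exists for every bounded uniformly continuous terminal cost. Or there are a regime and an open dense set of such costs for which no control adapted to the driving noise is optimal, whatever the initial position in that regime. We also give a test for non-existence that involves only the coefficients and four derivatives of the terminal cost at one point. The main analytic ingredient is a regularity theorem for flat switching surfaces of parabolic Bellman equations with two operators and variable coefficients.
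\end{abstract}

\section{Introduction}

This work asks whether a controlled regime-switching diffusion $(X_t,\Lambda_t)$ typically has an optimal feedback control whose closed-loop equation has a strong solution. Here $X_t$ solves a stochastic differential equation (SDE) in $\R^d$, and $\Lambda_t$ jumps in a finite set. The controller acts on the coefficients of the SDE and on the transition rates. For uniformly elliptic systems with finitely many actions, $d\ge2$, and a controlled diffusion matrix satisfying a rank condition, we show that the answer is no for an open dense set of terminal costs.

There are two classical routes to optimal controls. The compactification method of Kushner \cite{Ku} and Haussmann and Lepeltier \cite{HL} gives, under a convexity assumption, an optimal control on some probability space. Dynamic programming \cite{FR,Kr80} gives a measurable feedback. If the noise is elliptic and uncontrolled, this feedback has a strong solution by Veretennikov's theorem \cite{Ve}. If the diffusion matrix is controlled, the closed-loop diffusion coefficient is usually discontinuous, and neither route gives a control adapted to the given noise. Such a control is nevertheless the starting point of the maximum principle in its strong formulation \cite{Pe}.

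Shao \cite{Sh} singled out this difficulty and formulated the problem with controlled transition rates. Theorem 2.3 of \cite{Sh} asserts that an optimal feedback with a strong solution exists for Lipschitz coefficients and lower semicontinuous costs. The argument passes to a weak limit, and adaptedness to the noise need not survive this passage. Our results show that the assertion fails, even if one adds smoothness, ellipticity and convexity, and that it cannot be recovered by perturbing the terminal cost.

Particular examples of this kind of difficulty are known. Wang and Zhang \cite{WZ} designed a problem without a strong optimal control around Barlow's irregular coefficient \cite{Ba}. Cox and Robinson \cite{CR} found a degenerate optimal feedback with no strong solution from the origin. On the other hand, jumps of the diffusion coefficient are often harmless in one dimension \cite{Na,LG} and across a straight line \cite{Pr,FIKP}, and so are certain critical discontinuities \cite{BK}. One could therefore have expected non-existence to be exceptional. In our theorem the dynamics and the running cost are given in advance, and it is existence that is exceptional.

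The proof has three parts. First, since the value function is not explicit, we must understand the surface on which the optimal action switches. It can have singularities \cite{CS}. We prove that it is of class $C^{2+\alpha}$ wherever the solution is close to a planar profile. The closest earlier results concern constant coefficients: Andersson and Mikayelyan \cite{AM} and Caffarelli, De Silva and Savin \cite{CDS} treat two elliptic operators, and Kriventsov and Soria-Carro \cite{KS} treat two isotropic heat operators. These papers study the two-phase equation for the switching function. We work with the value function itself, at order four, which lets us handle variable anisotropic coefficients and the coupling between regimes. The compactness iteration follows the ideas of Caffarelli \cite{Ca}, Savin \cite{Sa} and De Silva \cite{DS}.

Second, we find a regular and curved piece of the switching surface near the terminal time, in a way that survives uniformly small changes of the cost. Third, we show that no process adapted to the noise can obey the switching rule there. For this we perturb the noise slightly, an idea we take from Tsirelson \cite{Ts} and Le Jan and Raimond \cite{LR}, and use local time estimates in the spirit of Le Gall \cite{LG}.

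We do not settle the case in which all relevant jumps have rank one, which includes $d=1$. Section 2 states the results and derives them from two propositions. Section 3 proves the regularity of flat switching surfaces. Section 4 proves the probabilistic obstruction.

\section{Non-existence of optimal controls}

\subsection{Framework and statement of the results}

Let $d\ge2$, $T>0$, $\cS=\{1,\dots,N\}$, and let $U$ be a finite set. We assume throughout:
\begin{itemize}
\item[(H1)] For $i,j\in\cS$ and $u\in U$, the functions $b(\cdot,i,u)$, $\sigma(\cdot,i,u)$, $q_{ij}(\cdot,u)$ and $f(\cdot,i,u)$ belong to $C_b^\infty(\R^d)$.
\item[(H2)] The $d\times d$ matrices $\sigma(x,i,u)$ are symmetric and uniformly positive definite.
\item[(H3)] $q_{ij}\ge0$ for $j\ne i$, and $\sum_jq_{ij}=0$.
\end{itemize}
Put $a=\sigma^2/2$. For $\mu$ in the set $\mathscr P(U)$ of probability measures on $U$, define $a,b,q,f$ by averaging over $\mu$, and put $\sigma(x,i,\mu)=(2a(x,i,\mu))^{1/2}$. Taking $U=U_1\times U_2$ allows separate controls for the SDE and for the rates.

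Let $B$ be a $d$-dimensional Brownian motion. Let $\mathfrak N$ be an independent Poisson random measure on $[0,T]\times[0,\bar q]$ with Lebesgue intensity, where $\bar q\ge\sup|q_{ii}|$. The controlled system is
\begin{equation}\label{sys}
\begin{split}
\dd X_t&=b(X_t,\Lambda_t,\mu_t)\,\dd t+\sigma(X_t,\Lambda_t,\mu_t)\,\dd B_t,\\
\dd\Lambda_t&=\int\vartheta(X_t,\Lambda_{t-},\mu_t,z)\,\mathfrak N(\dd t,\dd z),\qquad (X_0,\Lambda_0)=(x,i).
\end{split}
\end{equation}
As in Skorokhod's representation, $\vartheta(x,i,\mu,\cdot)$ equals $j-i$ on consecutive intervals of lengths $q_{ij}(x,\mu)$, $j\ne i$, and vanishes elsewhere.

\begin{definition}
A \emph{strong control} is a $\mathscr P(U)$-valued process that is predictable for the augmented filtration of $(B,\mathfrak N)$. It is an \emph{admissible feedback} if it is also adapted to the augmented filtration of the solution $(X,\Lambda)$ of \eqref{sys}.
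\end{definition}

The second notion is the one used in \cite{Sh}. Let $\mathrm{BUC}$ be the space of bounded uniformly continuous functions on $\R^d\times\cS$, with the supremum norm. For $g\in\mathrm{BUC}$ set
\[
J(x,i,\mu)=\E\Big[\int_0^Tf(X_t,\Lambda_t,\mu_t)\,\dd t+g(X_T,\Lambda_T)\Big],\qquad V(x,i)=\inf_{\mu\text{ strong}}J(x,i,\mu).
\]
A strong control is \emph{optimal} if it attains $V(x,i)$. By Lemma \ref{ver} below, the infimum over admissible feedbacks is the same.

Our condition on a regime $i$ is the following. A nontrivial segment counts as its own edge.
\begin{itemize}
\item[(R$_i$)] For some $x_0$, the polytope $\operatorname{conv}\{a(x_0,i,u):u\in U\}$ has an edge such that
\[\rank\big(\sigma(x_0,i,u)-\sigma(x_0,i,u')\big)\neq1\]
whenever $a(x_0,i,u)$ and $a(x_0,i,u')$ lie on that edge.
\end{itemize}

\begin{theorem}\label{main}
Assume (H1)--(H3) and (R$_i$). There is an open dense set $\mathcal G\subset\mathrm{BUC}$ such that, for every $g\in\mathcal G$ and every $x\in\R^d$, no strong control is optimal from $(x,i)$. In particular, there is no optimal admissible feedback.
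\end{theorem}

\begin{corollary}\label{dich}
Assume (H1)--(H3), and suppose that $\sigma(x,i,u)-\sigma(x,i,u')$ never has rank one. Let $\mathcal E$ be the set of $g\in\mathrm{BUC}$ for which an optimal admissible feedback exists from every $(x,i)$. If $\sigma$ does not depend on $u$, then $\mathcal E=\mathrm{BUC}$. Otherwise $\mathcal E$ is nowhere dense.
\end{corollary}

The first alternative is classical. Theorem \ref{main} will follow from an explicit test. Write $a:M=\tr(aM)$. For $y\in\R^N$, $p\in\R^d$ and a symmetric matrix $M$, put
\[
\cH_i^u(x,y,p,M)=a(x,i,u):M+b(x,i,u)\cdot p+\sum_jq_{ij}(x,u)y_j+f(x,i,u),
\]
and $H_i=\min_u\cH_i^u$. For $\varphi=(\varphi_j)_{j\in\cS}$ write $\cH_i^u[\varphi](x)=\cH_i^u(x,\varphi(x),\nabla\varphi_i(x),D^2\varphi_i(x))$, and define $H_i[\varphi]$ likewise.

\begin{definition}\label{split}
Let $\sigma_\pm$ be smooth fields of symmetric positive definite matrices. A $C^2$ function $\phi$ \emph{splits} $\sigma_\pm$ at $x_0$ if $\phi(x_0)=0$ and, at $x_0$,
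\begin{itemize}
\item[(S1)] $\rank(\sigma_+-\sigma_-)\ge2$ and $(\sigma_+-\sigma_-)\nabla\phi\ne0$;
\item[(S2)] the quadratic form $\mathcal K_\phi(\xi)=\xi\cdot D^2\phi\,\xi+\xi\cdot\sigma_+^{-1}(\partial_\xi\sigma_+)\nabla\phi$ is positive or negative definite on $(\nabla\phi)^\perp$.
\end{itemize}
\end{definition}

For constant $\sigma_+$, (S2) says that $\{\phi=0\}$ has a definite second fundamental form.

\begin{theorem}\label{test}
Assume (H1)--(H3). Let $g\in C_b^\infty$, $x_0\in\R^d$, $i\in\cS$ and $u_\pm\in U$ satisfy:
\begin{itemize}
\item[(C1)] Both $u_+$ and $u_-$ minimize $u\mapsto\cH_i^u[g](x_0)$. If $u$ is another minimizer, then for every $x$ near $x_0$ the affine function $\cH_i^u(x,\cdot)$ is a convex combination of $\cH_i^{u_\pm}(x,\cdot)$.
\item[(C2)] The function $\omega=\cH_i^{u_-}[g]-\cH_i^{u_+}[g]$ splits $\sigma(\cdot,i,u_\pm)$ at $x_0$.
\end{itemize}
Then, for all terminal costs in a neighbourhood of $g$ in $\mathrm{BUC}$ and all $x\in\R^d$, no strong control is optimal from $(x,i)$.
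\end{theorem}

\begin{example}
Take $N=1$, $U=\{1,2\}$, $\sigma=uI$, $b=0$, $f=0$ and $g=-e^{-|x|^2}$. Then $\omega=\pm\frac32\Delta g$ has a simple zero on the sphere $|x|^2=d/2$, so Theorem \ref{test} applies. Hence, for every $d\ge2$, $T>0$ and $x$, the supremum of
\[
\E\exp\Big(-\Big|x+\int_0^T\gamma_t\,\dd B_t\Big|^2\Big)
\]
over $B$-predictable processes $\gamma$ with values in $[1,2]$ is not attained. This problem satisfies all the hypotheses of \cite[Theorem 2.3]{Sh}.
\end{example}

\subsection{Proof of Theorem \ref{test}}

We begin with some preparations. The variable $\tau$ denotes time to maturity. Put $x=(x',x_d)$, $\cC_r=(-r^2,0]\times(-r,r)^d$ and $\mathsf d_r(\tau,x)=(r^2\tau,rx)$. All H\"older norms are parabolic. We fix a small $\alpha\in(0,1)$, depending on $d$ and the ellipticity constants.

Let $v$ be a classical solution of $\partial_\tau v=\min_u\{a^u:D^2v+b^u\cdot\nabla v+F^u\}$ in $\cC_1$, with $a^u$ uniformly elliptic and $a^u,b^u$ bounded in $C^\alpha$. The Krylov--Safonov and Evans--Krylov estimates \cite{Kr87,Wa} give, for $r<1$,
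\begin{equation}\label{EK}
\|v\|_{\alpha;\cC_r}\le Cm,\qquad \|v\|_{2+\alpha;\cC_r}\le C\big(m+\max_u[F^u]_\alpha\big),\qquad m=\|v\|_\infty+\|\min_uF^u\|_\infty .
\end{equation}
By the scalar theory in these references, and iteration in the zero-order coupling, the system
\begin{equation}\label{HJB}
\partial_\tau W_j=H_j[W],\qquad W(0,\cdot)=g\in\mathrm{BUC},
\end{equation}
has a unique solution in $C([0,T];\mathrm{BUC})$ that has finite $C^{2+\alpha}$ norm on each set $[\eta,T]\times\R^d$, $\eta>0$. By (H3) the comparison principle holds, and $g\mapsto W$ is $1$-Lipschitz in the supremum norm.

\begin{lemma}\label{ver}
We have $V(x,i)=W_i(T,x)$, and this is also the infimum over admissible feedbacks. A strong control is optimal if and only if, for almost every $t$, almost surely $\mu_t$ is carried by the minimizers of $u\mapsto\cH^u_{\Lambda_t}[W(T-t,\cdot)](X_t)$.
\end{lemma}

\begin{proof}
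It\^o's formula on $[0,T-\eta]$ gives
\[
J(x,i,\mu)-W_i(T,x)=\E\int_0^{T-\eta}\sum_u\mu_t(u)\,(\cH^u_{\Lambda_t}-H_{\Lambda_t})[W(T-t,\cdot)](X_t)\,\dd t+o(1)
\]
as $\eta\to0$, uniformly in $\mu$. The integrand is nonnegative. Choose a minimizing action at each point of a time grid, and hold it until the next point. This is an admissible feedback. For fixed $\eta$, the expectation tends to zero with the mesh, by uniform continuity. All the assertions follow.
\end{proof}

The next two propositions are proved in Sections 3 and 4.

\begin{proposition}\label{reg}
Let $\bar a_\pm$ be constant positive definite matrices within the fixed ellipticity bounds, and put $\bar P_\pm=\partial_\tau-\bar a_\pm:D^2$. There is $\eps_0>0$ with the following property. Let $P_\pm=\partial_\tau-a_\pm:D^2-b_\pm\cdot\nabla$, and let $v\in C^{1,2}(\cC_1)$ solve
\begin{equation}\label{two}
\max\{P_+v-F_+,\ P_-v-F_-\}=0 .
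\end{equation}
Suppose that $|v-(x_d^+)^3|\le\eps_0$ in $\cC_1$, and that
\[a_\pm-\bar a_\pm,\qquad b_\pm,\qquad F_-,\qquad F_+-\bar P_+(x_d^3)\]
have $C^{2+\alpha}(\cC_1)$ norms at most $\eps_0$. Then there is $\psi\in C^{2+\alpha}$ such that, in $\cC_{1/12}$, the switching function $w=(P_+v-F_+)-(P_-v-F_-)$ has the same sign as $x_d-\psi(\tau,x')$.
\end{proposition}

\begin{proposition}\label{obs}
Fix $i$ and $u_\pm$, and put $(b_\pm,\sigma_\pm)=(b,\sigma)(\cdot,i,u_\pm)$. Let $O\subset(0,T)\times\R^d$ be open and $\phi\in C^{1,2}(O)$. Suppose that $\phi(t_0,\cdot)$ splits $\sigma_\pm$ at $x_0$ for some $(t_0,x_0)\in O$. Then, for any $x$, no strong control from $(x,i)$ satisfies, $\dd t\otimes\p$-almost everywhere,
\begin{equation}\label{rule}
(b,\sigma)(X_t,i,\mu_t)=(b_\pm,\sigma_\pm)(X_t)\quad\text{on }\{\Lambda_t=i,\ (t,X_t)\in O,\ \pm\phi(t,X_t)>0\}.
\end{equation}
\end{proposition}

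\begin{proof}[Proof of Theorem \ref{test}]
Suppose that $g^k\to g$ in $\mathrm{BUC}$, and that each $g^k$ has an optimal strong control from some initial position in regime $i$. Let $W^k$ solve \eqref{HJB} with datum $g^k$. Choose $r_k\to0$ with $\|g^k-g\|_\infty=o(r_k^3)$. Put
\[w_k=\cH_i^{u_-}[W^k]-\cH_i^{u_+}[W^k].\]
By (C1), the point $(x_0,g(x_0),\nabla g_i(x_0),D^2g_i(x_0))$ has a neighbourhood $\mathcal N$ on which $H_i=\min_\pm\cH_i^{u_\pm}$. At points of $\mathcal N$ where these two values differ, every minimizer has the same coefficients as the better of $u_\pm$.

\textbf{Step 1. Estimates near maturity.} The functions $h_j=H_j[g]$ are bounded and Lipschitz. Let $h^r$ be a mollification of $h$ at scale $r\le1$. Then $g+\tau h^r$ solves \eqref{HJB} with an error at most $Cr$ for $\tau\le r^2$. Comparison at $\tau=r^2$ gives
\[
|W^k-g-\tau h|\le C\tau^{3/2}+o(r_k^3).
\]
For a base point $\bar x$ and $r=r_k$, define
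\[
v_j^k(\tau,x)=r^{-3}\big[W_j^k(r^2\tau,\bar x+rx)-g_j(\bar x+rx)-r^2\tau h_j(\bar x)\big].
\]
Then $|v_j^k|\le C\tau(|x|+\sqrt\tau)+o(1)$, and
\[
\partial_\tau v_j^k=\min_u\{a:D^2v_j^k+r\,b\cdot\nabla v_j^k+F_j^{u}\},
\]
\[
F_j^u=r^{-1}\big(\cH_j^u[g]-h_j(\bar x)\big)+\sum_lq_{jl}\big(r\tau h_l(\bar x)+r^2v_l^k\big).
\]
Here the coefficients and $\cH^u_j[g]$ are evaluated at $\bar x+rx$. Applying the two estimates \eqref{EK} in turn, we see that $v^k$ is bounded in $C^{2+\alpha}$ on compact subsets of $\{\tau>0\}$, uniformly in $k$ and $\bar x$. In particular,
\begin{equation}\label{close}
\|W^k(r_k^2\tau,\cdot)-g\|_{C^2(\R^d)}+\|w_k(r_k^2\tau,\cdot)-\omega\|_\infty\le Cr_k ,
\end{equation}
locally uniformly in $\tau>0$. At these times and near $x_0$, the arguments of $H_i[W^k]$ therefore lie in $\mathcal N$ for large $k$.

\textbf{Step 2. Choice of a switching point.} Suppose that $\mathcal K_\omega$ is positive definite at $x_0$. Put $\tilde\omega=\omega-\eta|x-x_0|^2$, with $\eta>0$ so small that $\mathcal K_{\tilde\omega}$ is still positive definite there. Fix a small closed ball about $x_0$ on which $\nabla\tilde\omega\neq0$. Let $x_k$ maximize $\tilde\omega$ over the part of this ball where $w_k(r_k^2,\cdot)\le0$.

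By \eqref{close}, the maximum is at least $-Cr_k$ and at most $Cr_k-\eta|x_k-x_0|^2$. Hence $x_k\to x_0$. Since $\nabla\tilde\omega\ne0$, we have $w_k(r_k^2,x_k)=0$, and so $|\omega(x_k)|\le Cr_k$.

If $\mathcal K_\omega$ is negative definite, we instead minimize $\omega+\eta|x-x_0|^2$ over $\{w_k(r_k^2,\cdot)\ge0\}$, and reverse the inequalities in Step 4.

\textbf{Step 3. The blow-up.} Take $\bar x=x_k$. Along a subsequence, $F_i^{u_\pm}$ converge in $C^{2+\alpha}_{\rm loc}$ to affine functions $\ell_\pm(x)$, and $\ell=\ell_--\ell_+$ has gradient $\nabla\omega(x_0)\ne0$. Also $v_i^k\to v$ in $C^{1,2}_{\rm loc}$, where
\[
\partial_\tau v=\min_\pm\{\bar a_\pm:D^2v+\ell_\pm\},\qquad |v|\le C\tau(|x|+\sqrt\tau),\qquad \bar a_\pm=a(x_0,i,u_\pm).
\]
By the maximum principle, there is only one solution of linear growth with zero initial value. Invariance under translations and dilations then gives
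\[\tilde v:=v-\tau\ell_-=\tau^{3/2}\Phi(s),\qquad s=\ell/\sqrt\tau,\qquad\Phi\in C^2(\R).\]
With $c_\pm=\nabla\ell\cdot\bar a_\pm\nabla\ell$, the equation reads $\tilde v_\tau=\min\{c_-\tilde v_{\ell\ell},\,c_+\tilde v_{\ell\ell}-\ell\}$. Its switching function is
\[w=(c_--c_+)\tilde v_{\ell\ell}+\ell=:\sqrt\tau\,\Omega(s).\]
It vanishes at $z_0=(1,0)$, by Step 2. It is not identically zero, since $w(\tau,\cdot)\to\ell$ in distributions as $\tau\to0$.

Checking the two signs of $w$ separately, we find
\[
c_+w^+-c_-w^-=(c_--c_+)\tilde v_\tau+c_-\ell .
\]
Thus $S=c_+\Omega^+-c_-\Omega^-$ equals $(c_--c_+)(\frac32\Phi-\frac12s\Phi')+c_-s$, and is $C^1$. Differentiating the last display twice in $\ell$ gives $S''=\frac12(\Omega-s\Omega')$ in distributions. Hence $|S''|\le C(|S|+|s||S'|)$ almost everywhere. By Gronwall's lemma, every zero of $S$ is simple.

Let $s_0=s(z_0)$, and let $\rho=\pm(s-s_0)$ have the sign of $w$ near $z_0$. On each side of $s_0$, $\Phi$ solves a linear ODE with smooth coefficients, and the two branches agree to second order at $s_0$. So, near $z_0$,
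\begin{equation}\label{form}
v=v_-+Q\,(\rho^+)^3,\qquad \bar P_-v_-=\ell_-,\qquad \bar P_+(v_-+Q\rho^3)=\ell_+,
\end{equation}
with smooth $v_-$ and $Q$. On $\{\rho>0\}$ we have $\bar P_-(Q\rho^3)=-w$. Since the zero of $S$ is simple, $Q(z_0)>0$.

\textbf{Step 4. Conclusion.} Rotate so that $\nabla\rho(z_0)$ points in the direction $x_d$. Put $\kappa=Q(z_0)|\nabla\rho(z_0)|^3$ and consider
\[\kappa^{-1}\lambda^{-3}(v_i^k-v_-)(z_0+\mathsf d_\lambda z),\qquad z\in\cC_1 .\]
Let $P^k_\pm$ be the two operators in the equation for $v_i^k$. The displayed function solves \eqref{two} for the rescaled operators, with right-hand sides $\kappa^{-1}\lambda^{-1}(F_i^{u_\pm}-P^k_\pm v_-)(z_0+\mathsf d_\lambda z)$. By \eqref{form}, the hypotheses of Proposition \ref{reg} hold if we take first $\lambda$ small and then $k$ large.

Therefore, in a backward cylinder with top centre $(r_k^2,x_k)$, $w_k$ has the sign of a function $\phi_k\in C^{1,2}$ with $\nabla\phi_k\ne0$. The point $x_k$ maximizes $\tilde\omega$ locally subject to $\phi_k(r_k^2,\cdot)\le0$. After multiplying $\phi_k$ by a positive constant, we thus have at that point
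\[\nabla\phi_k=\nabla\tilde\omega,\qquad D^2\phi_k\ge D^2\tilde\omega\quad\text{on }(\nabla\tilde\omega)^\perp .\]
As $x_k\to x_0$, it follows that $\phi_k(r_k^2,\cdot)$ splits $\sigma(\cdot,i,u_\pm)$ at $x_k$ for large $k$. By continuity, the same holds at a zero of $\phi_k$ in the interior of the cylinder.

By Lemma \ref{ver}, an optimal strong control for $g^k$ satisfies \eqref{rule} with $\phi(t,x)=\phi_k(T-t,x)$. This contradicts Proposition \ref{obs}.
\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{dich}}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to approximate any $g\in C_b^\infty$ uniformly by costs satisfying (C1) and (C2). We then take for $\mathcal G$ the union of the open neighbourhoods given by Theorem \ref{test}.

\textbf{Step 1. Two competing actions.} Take $x_0$ and the edge from (R$_i$). Let $e$ be the direction of the edge and $U_0$ the set of actions on it. Choose $M_0$ such that $U_0$ is the set of minimizers of $a(x_0,i,u):M_0$. Divide $U_0$ into classes according to the value of $\sigma(x_0,i,u)$. For $x$ near $x_0$, the matrices $\sigma(x,i,u)$ of different classes differ by rank at least two.

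Consider the segment
\[I=\{(g(x_0),0,\kappa M_0+te):|t|\le\bar t\,\},\]
with first $\bar t$ and then $\kappa$ large. On $I$, only actions of $U_0$ minimize $\cH_i^u(x_0,\cdot)$. At each endpoint the minimizers lie in a single class, and these two classes differ. These properties persist for $x$ near $x_0$, on a thin convex neighbourhood of $I$ and near its endpoints respectively.

For each $U'\subset U$, the affine dimension of $\{\cH_i^u(x,\cdot):u\in U'\}$ is lower semicontinuous in $x$. Hence we can choose $x_1$, arbitrarily close to $x_0$, near which all these dimensions are constant.

The function $H_i(x_1,\cdot)$ is concave and piecewise affine. A generic segment close to $I$ passes between its cells only through the relative interiors of facets. So there is a point $\xi_1=(y_1,p_1,M_1)$, arbitrarily close to $I$, near which
\[H_i(x_1,\cdot)=\min_\pm\cH_i^{u_\pm}(x_1,\cdot),\]
where $u_\pm$ belong to different classes and both minimize at $\xi_1$. Any other minimizer at $\xi_1$ gives a supporting affine function, which is a convex combination of $\cH_i^{u_\pm}(x_1,\cdot)$. By the choice of $x_1$, collinearity and equality among these functions persist for $x$ near $x_1$. Hence so does the property of being such a convex combination.

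\textbf{Step 2. The new cost.} Translate $x_1$ to the origin. Near the origin put $\tilde g_j=y_{1,j}$ for $j\ne i$, and
\[\tilde g_i(x)=y_{1,i}+p_1\cdot x+\tfrac12x\cdot M_1x+\pi_3(x)+\pi_4(x),\]
where $\pi_m$ is a homogeneous polynomial of degree $m$. Then (C1) holds at the origin.

The nonzero operator $(a(0,i,u_-)-a(0,i,u_+)):D^2$ maps the homogeneous polynomials of degree $m+2$ onto those of degree $m$. Choosing $\pi_3$ and then $\pi_4$, we can therefore prescribe $\nabla\omega(0)$ and $D^2\omega(0)$. We choose the gradient to satisfy (S1), and the Hessian to be a large multiple of the identity. This gives (C2).

Finally, glue $\tilde g$ to $g$ by a cutoff in a very small ball. Since $y_1$ is close to $g(x_0)$ and $x_1$ is close to $x_0$, the result is uniformly close to $g$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dich}]
If $\sigma$ depends on $u$, then (R$_i$) holds for some $i$, and $\mathcal E\cap\mathcal G=\emptyset$. Otherwise, choose a Borel minimizer $u^*(t,x,j)$ of $\cH_j^u[W(T-t,\cdot)](x)$. Between the finitely many atoms of $\mathfrak N$, the closed-loop equation has a bounded Borel drift and a smooth elliptic diffusion matrix. It has a unique strong solution by \cite{Ve}. The feedback $u^*(t,X_t,\Lambda_{t-})$ is optimal by Lemma \ref{ver}.
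\end{proof}

\section{Regularity of flat switching surfaces}

In this section we prove Proposition \ref{reg}. Let $\cP_m$ be the space of polynomials in $(\tau,x)$ of degree at most $m$, where $\tau$ has degree two. The \emph{2-jet} of a function is its Taylor polynomial in $\cP_2$ at the origin. We approximate $v$ by the functions
\[
U_\theta=R+A\,(y^+)^3,\qquad y=x_d-\psi(\tau,x'),\qquad \theta=(R,A,\psi)\in\cP_4\times\cP_1\times\cP_2,
\]
where $\psi$ does not depend on $x_d$. Let $|\theta|$ be the sum of the absolute values of the coefficients, and put $\theta_*=(0,1,0)$. Define the residuals
\[
E_-^\theta=P_-R-F_-,\qquad E_+^\theta=P_+(R+Ay^3)-F_+ .
\]
Suppose that $\theta$ is close to $\theta_*$ and that the coefficients of $P_\pm$ are close to those of $\bar P_\pm$. Differentiation gives $P_\pm(Ay^3)=-m_\pm y$ in $\cC_1$, with functions $m_\pm\ge c>0$. Consequently
\begin{equation}\label{res}
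P_-U_\theta-F_-=E_-^\theta-m_-y^+,\qquad P_+U_\theta-F_+=E_+^\theta-m_+y^- .
\end{equation}
In particular, $U_\theta$ solves \eqref{two} with an error at most $\max_\pm|E_\pm^\theta|$.

Let $\mathcal J(\theta)\in\cP_2\times\cP_2$ consist of the 2-jets of $P_-R$ and $P_+(R+Ay^3)$. This is a polynomial map, which depends continuously on the coefficients of $P_\pm$ in $C^{2+\alpha}$. For $P_\pm=\bar P_\pm$, its derivative at $\theta_*$ is
\begin{equation}\label{DJ}
\dot\theta=(\dot R,\dot A,\dot\psi)\longmapsto\big(\bar P_-\dot R,\ \bar P_+(\dot R+x_d^2S)\big),\qquad S=x_d\dot A-3\dot\psi .
\end{equation}
Every $S\in\cP_2$ has a unique representation of this form. The maps $S\mapsto\bar P_\pm(x_d^2S)$ are injective on $\cP_2$, as one sees from the lowest power of $x_d$. Hence they are bijective, and \eqref{DJ} is onto. So $\mathcal J$ is a submersion near $\theta_*$, uniformly for $P_\pm$ near $\bar P_\pm$.

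\begin{lemma}\label{improve}
There are $\lambda\in(0,\frac12)$, $C_0$ and $\eta>0$ with the following property. Let $v\in C^{1,2}(\cC_1)$ solve \eqref{two}, and suppose that in $\cC_1$
\[
\|a_\pm-\bar a_\pm\|_{2+\alpha},\ \|b_\pm\|_{2+\alpha},\ |\theta-\theta_*|\le\eta,\qquad |v-U_\theta|\le\eps\le\eta,\qquad\|E_\pm^\theta\|_\alpha\le\eta\eps .
\]
Then there is $\tilde\theta$ with $|\tilde\theta-\theta|\le C_0\eps$, $\mathcal J(\tilde\theta)=\mathcal J(\theta)$, and $|v-U_{\tilde\theta}|\le\eps\lambda^{4+\alpha}$ in $\cC_\lambda$.
\end{lemma}

\begin{proof}
We first study the linearized equation
\begin{equation}\label{lin}
\partial_\tau p=\bar a(x_d):D^2p,\qquad \bar a(x_d)=\bar a_\pm\ \text{ for }\pm x_d>0 .
\end{equation}
For uniformly elliptic coefficients depending only on $x_d$, Dong \cite[Theorem 6.2]{Do} bounds $\partial_\tau p$ and $D^2p$ in the interior by $C\|p\|_\infty$, with $C$ independent of the regularity of the coefficients. Mollify $\bar a$, and apply this bound also to derivatives in $(\tau,x')$. For continuous data bounded by $1$ on the parabolic boundary of $\cC_{3/4}$, we obtain in the limit a solution $p$ of \eqref{lin}, continuous up to the boundary. All its $(\tau,x')$-derivatives, and $p$ itself, are in $W^{1,2}_{\infty,\rm loc}$, with universal bounds.

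The equation then bounds the remaining derivatives on each side of $\{x_d=0\}$. Let $\pi_\pm\in\cP_4$ be the two one-sided Taylor polynomials at the origin. They satisfy $\bar P_\pm\pi_\pm=0$. Since $p$ and $\partial_dp$ are continuous, $\pi_+-\pi_-=x_d^2S$ with $S\in\cP_2$. Taking $\dot R=\pi_-$, we obtain $\dot\theta$ in the kernel of \eqref{DJ} such that
\begin{equation}\label{tay}
|\dot\theta|\le C_1,\qquad |p-\dot R-(x_d^+)^2S|\le C_1\lambda^5\quad\text{in }\cC_\lambda,\quad\lambda<\tfrac12 .
\end{equation}
Fix $C_0=C_1+1$, and fix $\lambda$ with $C_1\lambda^5\le\frac12\lambda^{4+\alpha}$.

Suppose that the lemma fails along a sequence with $\eta_k\to0$. Put $p_k=(v_k-U_{\theta_k})/\eps_k$. A difference of two maxima lies between the two corresponding differences. So \eqref{two} and \eqref{res} give
\[
|t_kP_{+,k}\,p_k+(1-t_k)P_{-,k}\,p_k|\le\eta_k
\]
for a measurable function $t_k$ with values in $[0,1]$. We may take $t_k=1$ where both maxima are attained by $+$, and $t_k=0$ where both are attained only by $-$. By \eqref{EK}, $v_k\to(x_d^+)^3$ in $C^{1,2}_{\rm loc}$. Hence $t_k\to\mathbf 1_{\{x_d>0\}}$ almost everywhere.

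By the Krylov--Safonov estimate, a subsequence of $p_k$ converges locally uniformly. Let $p$ be the solution of \eqref{lin} constructed above, with the boundary values of this limit. Then $(t_kP_{+,k}+(1-t_k)P_{-,k})(p_k-p)\to0$ in $L^{d+1}_{\rm loc}$. The Aleksandrov--Krylov maximum principle \cite{Kr87}, on cylinders exhausting $\cC_{3/4}$, shows that the limit is $p$.

Take $\dot\theta$ from \eqref{tay}. Then $\mathcal J_k(\theta_k+\eps_k\dot\theta)-\mathcal J_k(\theta_k)=o(\eps_k)$. By the submersion property, there is $\tilde\theta_k=\theta_k+\eps_k\dot\theta+o(\eps_k)$ with $\mathcal J_k(\tilde\theta_k)=\mathcal J_k(\theta_k)$. Moreover,
\[(U_{\tilde\theta_k}-U_{\theta_k})/\eps_k\to\dot R+(x_d^+)^2S\]
uniformly. By \eqref{tay}, $\tilde\theta_k$ has all the required properties for large $k$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{reg}]
Decrease $\eta$ so that \eqref{res} holds whenever $|\theta-\theta_*|\le2\eta/\lambda$. We choose $\eps$ small, and then $\eps_0$ much smaller.

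By \eqref{EK} and interpolation, $w$ is uniformly close in $\cC_{3/4}$ to $6(\bar a_-^{dd}x_d^+-\bar a_+^{dd}x_d^-)$. Hence $w$ changes sign on every vertical segment of $\cC_{1/12}$, and its zeros there approach $\{x_d=0\}$ as $\eps_0\to0$.

\textbf{Step 1. Expansion at a zero.} Fix a zero of $w$ in $\cC_{1/12}$. After a translation and a dilation by the factor two, we may assume that it is the origin, and that the hypotheses hold with $\eps^2$ in place of $\eps_0$. Put $r_n=\lambda^n$ and
\[\theta^{(r)}=(r^{-3}R\circ\mathsf d_r,\ A\circ\mathsf d_r,\ r^{-1}\psi\circ\mathsf d_r),\qquad\text{so that}\quad U_{\theta^{(r)}}=r^{-3}U_\theta\circ\mathsf d_r .\]
We construct $\theta_n=(R_n,A_n,\psi_n)$ such that $E_\pm^{\theta_n}$ have zero 2-jets and
\begin{equation}\label{ind}
\sup_{\cC_{r_n}}|v-U_{\theta_n}|\le\eps r_n^{4+\alpha},\qquad|\psi_n(0)|\le\tfrac12\eta r_n,\qquad|\theta_{n+1}^{(r_n)}-\theta_n^{(r_n)}|\le C_0\eps r_n^{1+\alpha}.
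\end{equation}
The submersion property gives $\theta_0$, with $|\theta_0-\theta_*|\le C\eps^2$.

Suppose that $\theta_0,\dots,\theta_n$ have been found. The last bound in \eqref{ind} gives $|\theta_{m+1}-\theta_m|\le C_0\eps r_m^\alpha$, and so $|\theta_n-\theta_*|\le C\eps$. Thus $A_n(x_d-\psi_n)^3$ differs from its linearization at $\theta_*$, which lies in $\cP_4$, by a polynomial with coefficients $O(\eps^2)$. As $\bar P_\pm\cP_4\subset\cP_2$, the residuals are within $C\eps^2$ of $\cP_2$ in $C^{2+\alpha}$. Their 2-jets vanish, so
\begin{equation}\label{small}
\|r^{-1}E_\pm^{\theta_n}\circ\mathsf d_r\|_{\alpha;\cC_1}\le C\eps^2r^{1+\alpha}\le\eta\,\eps r^{1+\alpha},\qquad r\le1 .
\end{equation}
With $r=r_n$, apply Lemma \ref{improve} to the rescaled operators and to
\[
\hat v=r^{-3}(v-R_n)\circ\mathsf d_r,\qquad\hat F_\pm=r^{-1}(F_\pm-P_\pm R_n)\circ\mathsf d_r,\qquad\hat\theta=(0,A_n,\psi_n)^{(r)},
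\]
with $\eps r^{1+\alpha}$ in place of $\eps$. This is allowed by \eqref{small} and because $|\hat\theta-\theta_*|\le\eta/2+C\eps$. Scaling back and adding $R_n$, we obtain $\theta_{n+1}$. It has all the required properties, except that so far we only know $|\psi_{n+1}(0)|\le\eta r_n$.

To improve this, form $\hat v,\hat F_\pm,\hat\theta$ for the index $n+1$. Then $|\hat\theta-\theta_*|\le2\eta/\lambda$, so \eqref{res} applies. The functions $\hat v$ and $U_{\hat\theta}$ are bounded in $C^{2+\alpha}(\cC_{1/2})$, by \eqref{EK} and \eqref{small}, and they differ by at most $\eps$. Hence they differ by at most $C\eps^{\alpha/(2+\alpha)}$ in $C^{1,2}$. At the origin both terms in \eqref{two} vanish, because $w(0)=0$, and both residuals vanish too. So \eqref{res} gives
\[|\psi_{n+1}(0)|/r_{n+1}\le C\eps^{\alpha/(2+\alpha)}\le\eta/2 .\]
This completes the induction.

The sequence $\theta_n$ converges. For $m\ge n$ we have $|\theta_{m+1}^{(r_n)}-\theta_m^{(r_n)}|\le C_0\eps r_nr_m^\alpha$. Sum these bounds and return to the original coordinates. For each zero $z\in\cC_{1/12}$ we obtain $\theta^z=(R^z,A^z,\psi^z)$ such that the graph of $\psi^z$ passes through $z$, and
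\begin{equation}\label{exp}
|\theta^z-\theta_*|\le C\eps,\qquad|v-U_{\theta^z}|\le C\eps r^{4+\alpha}\quad\text{in }z+\cC_r,\quad r\le\tfrac12 .
\end{equation}

\textbf{Step 2. Comparison of two zeros.} Let $z\ne\bar z$ be zeros in $\cC_{1/12}$, with $z$ not later than $\bar z$. Put $r=\max\{|\tau-\bar\tau|^{1/2},|x-\bar x|_\infty\}$. Then $z+\cC_{2r}\subset\bar z+\cC_{3r}$, so \eqref{exp} gives
\[|U_{\theta^z}-U_{\theta^{\bar z}}|\le C\eps r^{4+\alpha}\quad\text{in }z+\cC_{2r}.\]
In this cylinder both graphs stay within $3r/2$ of the height of $z$. Fix a vertical segment of the cylinder. On its lowest part, of length $r/2$, the difference is the polynomial $R^z-R^{\bar z}$. This polynomial is therefore $O(\eps r^{4+\alpha})$ on the whole segment. Using the highest part, we get the same bound for the quartic polynomial
\[x_d\longmapsto A^z(x_d-\psi^z)^3-A^{\bar z}(x_d-\psi^{\bar z})^3 .\]
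Its second derivative is thus $O(\eps r^{2+\alpha})$. Evaluating this derivative at $x_d=\psi^z$ gives
\[|\psi^z-\psi^{\bar z}|\le C\eps r^{2+\alpha}\]
on the projection of $z+\cC_{2r}$ to the variables $(\tau,x')$. Since these are polynomials, the bound also holds at the projection of $\bar z$.

In particular $|x_d-\bar x_d|\le C\eps r<r$, so $r$ is the parabolic distance between the projections of $z$ and $\bar z$. The zero set is therefore the graph of a function $\psi$. This function differs from $\psi^z\in\cP_2$ by at most $Cr^{2+\alpha}$ at distance $r$ from the projection of $z$, uniformly in $z$. By the polynomial characterization of H\"older spaces, $\psi\in C^{2+\alpha}$. Finally, $w$ is negative below the graph and positive above it, since each vertical segment contains exactly one zero.
\end{proof}

\section{Separation of trajectories at a switching surface}

In this section we prove Proposition \ref{obs}. The following lemma concerns two scalar processes whose noises make an angle of order $r$. It says that they can stay at a distance of order $r$ only for a local time of order $\sqrt r$. We write $|v\wedge v'|^2=|v|^2|v'|^2-(v\cdot v')^2$.

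\begin{lemma}\label{loc}
For every $K\ge1$ there are $A,C\ge1$ and $\eps>0$ with the following property. Let $0<r\le\eps$, and let $\theta$ be a bounded stopping time. Let
\[\dd Y=\beta\,\dd t+v\cdot\dd\mathbf B,\qquad \dd Y'=\beta'\,\dd t+v'\cdot\dd\mathbf B,\qquad\zeta=Y-Y',\]
where $\mathbf B$ is a multidimensional Brownian motion and $Y_0=0$. Suppose that, almost everywhere on $[0,\theta]$,
\begin{itemize}
\item[(a)] $|Y|\le A\sqrt r$, $|\zeta|\le Kr$, $|\beta|,|\beta'|\le K$, and $K^{-1}\le|v|,|v'|\le K$;
\item[(b)] if $YY'>0$, then $|v-v'|\le Kr$ and $|\beta-\beta'|\le\eps$;
\item[(c)] if $Y,Y'>0$, then $|v\wedge v'|+|\zeta|\ge r/K$;
\item[(d)] if $YY'<0$, then $|v-v'|\ge1/K$ and $|tv+(1-t)v'|\ge1/K$ for $t\in[0,1]$.
\end{itemize}
Then the local time $L$ of $Y$ at zero satisfies $\E L_\theta\le C\sqrt r$, and $\p(|Y_\theta|=A\sqrt r)\le\frac12$.
\end{lemma}

\begin{proof}
We choose $A$ at the end, and take $\eps$ with $A^2\sqrt\eps\le(4K^3)^{-1}$. The constants $C$ below depend only on $K$. Put $I(F)=\E\int_0^\theta F\,\dd t$ and $\chi=\mathbf 1_{\{YY'<0\}}$. Neither $Y$ nor $Y'$ spends positive time at zero.

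It\^o's formula for $Y^2$ gives $I(1)\le2K^2A^2r$. For $\zeta^2$ it gives
\[K^{-2}I(\chi)\le K^2r^2+2Kr\big(\eps I(1)+2KI(\chi)\big).\]
Hence $I(\chi)\le Cr^2$, and
\begin{equation}\label{basic}
I(1)\le C\sqrt r,\qquad I(|\beta-\beta'|)\le Cr .
\end{equation}

\textbf{Step 1. Two occupation bounds.} Let $P=(P_1,P_2)$ be a planar It\^o process with bounded drift $\gamma$ and bounded noise vectors $p_1,p_2$. Apply It\^o's formula to $(|P|^2+\eta^2)^{1/2}$ and let $\eta\to0$. This gives
\begin{equation}\label{conv}
I\big(|P_1p_2-P_2p_1|^2\,|P|^{-3}\mathbf 1_{\{P\ne0\}}\big)\le2\E|P_\theta|+2I(|\gamma|).
\end{equation}
For $P=(Y,Y')$, condition (d) bounds the integrand below by $K^{-2}\chi/|\zeta|$.

From now on take $P=(Y,\zeta/r)$, so that $p_1=v$ and $p_2=(v-v')/r$. The right side of \eqref{conv} is at most $C$, by \eqref{basic}. If $Y,Y'>0$ and $|P|\le1/(2K)$, then $|p_1|,|p_2|\le K$ and $|p_1\wedge p_2|\ge1/(2K)$. There the integrand is at least $1/(C|P|)$. Since also $I(1)\le C$, we have
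\begin{equation}\label{occ}
I(\chi/|\zeta|)\le C,\qquad I(\mathbf 1_{\{Y,Y'>0\}}/|P|)\le C .
\end{equation}

\textbf{Step 2. Local time where $\zeta$ is very small.} Let $M=K+2$, $0<\eta<1$, and
\[G(P)=\log M-\tfrac12\log(|P|^2+\eta^2)\ge0,\qquad F(P)=P_1G(P).\]
Tanaka's formula gives $\dd(Y^+G(P))=\frac12G(P)\,\dd L+\mathbf 1_{\{Y>0\}}\dd F(P)$. Uniformly in $\eta$,
\[
|F|+|\partial_2F|\le C,\qquad|\partial_1F|+|\partial_{11}F|+|\partial_{12}F|\le\frac C{|P|},\qquad|\partial_{22}F|\le\frac{C|P_1|}{|P|^2}.
\]
If $Y,Y'>0$, the drift of $F(P)$ is bounded in absolute value by $C/|P|+C|\beta-\beta'|/r$. If $Y>0>Y'$, then $|P_1|\le|\zeta|$, $|P|\ge|\zeta|/r$ and $|p_2|\le2K/r$. In that case it is bounded by $C/|\zeta|+C|\beta-\beta'|/r$. Using \eqref{basic} and \eqref{occ}, and letting $\eta\to0$, we obtain
\[\E\int_0^\theta\log(Mr/|\zeta|)\,\dd L\le C .\]
With $h=r\exp(-r^{-1/2})$, it follows that
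\begin{equation}\label{near}
\E\int_0^\theta\mathbf 1_{\{|\zeta|\le h\}}\,\dd L\le C\sqrt r .
\end{equation}

\textbf{Step 3. The remaining local time.} Put $S=(\zeta^2+h^2)^{1/2}$. Define $\Psi$ by $\Psi''(\zeta)=1/S$ and $\Psi(0)=\Psi'(0)=0$. For $|\zeta|\le Kr$ we have $|\Psi'|\le Cr^{-1/2}$ and $0\le\Psi\le C\sqrt r$. It\^o's formula for $\Psi(\zeta)$, together with (d) and \eqref{basic}, gives $I(\chi/S)\le C\sqrt r$.

Let $L'$ be the local time of $Y'$ at zero. Applying Tanaka's formula to $(YY')^-=Y^+Y'^-+Y^-Y'^+$, we get
\[
\dd\Big(\frac{(YY')^-}S\Big)=-\chi\,\dd\Big(\frac{YY'}S\Big)+\frac{|\zeta|}{2S}\,(\dd L+\dd L').
\]
Where $YY'<0$ we have $|Y|,|Y'|\le S$. There $YY'/S$, as a function of $(Y,Y')$, has bounded first derivatives and second derivatives bounded by $C/S$. Also $0\le(YY')^-/S\le Kr$. Hence
\[\E\int_0^\theta\frac{|\zeta|}S\,\dd L\le Cr+CI(\chi/S)\le C\sqrt r .\]
Together with \eqref{near}, this gives $\E L_\theta\le C\sqrt r$. Finally, $\E|Y_\theta|\le\E L_\theta+KI(1)\le C\sqrt r$. Take $A=2C$ and apply Markov's inequality.
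\end{proof}

\begin{proof}[Proof of Proposition \ref{obs}]
Suppose that a strong control satisfies \eqref{rule}.

\textbf{Step 1. Localization.} Put $v_\pm=\sigma_\pm\nabla\phi$. At $(t_0,x_0)$ we have $v_+\ne v_-$, by (S1). The segment between these vectors avoids zero, because $v_\pm\cdot\nabla\phi>0$.

For $0\ne\xi\perp\nabla\phi$, (S2) gives $\xi\cdot\sigma_+^{-1}\partial_\xi v_+\ne0$, whereas $\xi\cdot\sigma_+^{-1}v_+=0$. So $\partial_\xi v_+$ is not parallel to $v_+$, and $x\mapsto(\phi,v_+/|v_+|)$ has an injective differential. Thus, near $(t_0,x_0)$,
\begin{equation}\label{angle}
|x-\tilde x|\le C\big(|\phi(t,x)-\phi(t,\tilde x)|+|v_+(t,x)\wedge v_+(t,\tilde x)|\big).
\end{equation}
Choose $t_1<t_0<t_2$ close to $t_0$, and a small open ball $D$ about $x_0$. Let $\varsigma$ be the first time $t\ge t_1$ at which $X_t\notin D$, $\Lambda_t\ne i$ or $t=t_2$. On $[t_1,\varsigma]$ put $Y_t=\phi(t,X_t)$, and let $L$ be its local time at zero, with $L_{t_1}=0$.

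We claim that $\E L_\varsigma>0$. Condition on the event that $\mathfrak N$ has no atoms, so that $\Lambda\equiv i$. Take a smooth path $\gamma$ from $x$ that stays in $D$ during $[t_1,t_2]$, and along which $\phi$ changes sign during that interval. By Girsanov's theorem, under an equivalent measure $X-\gamma$ has drift $-k(X-\gamma)$ until it leaves a given small ball. It\^o's formula for $|X-\gamma|^4$ shows that the exit probability is $O(1/k)$. So $X$ follows $\gamma$ closely with positive probability, and then $Y$ changes sign. Under an equivalent measure $Y$ is a time-changed Brownian motion, so $L_\varsigma>0$ almost surely on this event. This proves the claim.

\textbf{Step 2. A second solution.} Since the control is strong, $(X,\Lambda,\mu)$ is a measurable non-anticipating function of $(B,\mathfrak N)$. Let $\widetilde B$ be an independent Brownian motion, and put
\[\mathbf B=(B,\widetilde B),\qquad B'=\sqrt{1-\delta^2}\,B+\delta\widetilde B .\]
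Let $(X',\Lambda',\mu')$ be the same function of $(B',\mathfrak N)$. It satisfies \eqref{sys} with $B'$, and also \eqref{rule}.

The pair $(B',\mathfrak N)$ has a fixed law and converges to $(B,\mathfrak N)$ as $\delta\to0$. Moreover, given $\mathfrak N$, the path $\Lambda$ is determined by its finitely many values at the atoms. Lusin's theorem therefore gives
\begin{equation}\label{stab}
\sup_{t\le T}|X_t-X'_t|\to0\ \text{ in probability},\qquad\p(\Lambda'\equiv\Lambda)\to1 .
\end{equation}

By (S1), there is an invertible matrix $\Theta$ such that $\Pi=\Theta(\sigma_+-\sigma_-)^2(x_0)\Theta^\top$ is an orthogonal projection of rank at least two. Put
\[Z=\Theta(X-X'),\qquad\varrho=(|Z|^2+\delta^2)^{1/2}.\]
Let $0<\delta<R$, with $R$ small. Let $\varsigma'$ be the minimum of $\varsigma$ and the first time $t\ge t_1$ at which $\Lambda'_t\ne i$ or $\varrho_t\ge R$. On $[t_1,\varsigma']$ put $Y'_t=\phi(t,X'_t)$ and $\chi=\mathbf 1_{\{YY'<0\}}$. The constants below do not depend on $\delta$ or $R$.

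Write $\dd Z=m\,\dd t+\Sigma\,\dd\mathbf B$. The drift of $\varrho^{1/4}$ is
\[
\tfrac14\varrho^{-7/4}\Big[Z\cdot m+\tfrac12\tr\Sigma\Sigma^\top-\tfrac78\varrho^{-2}|\Sigma^\top Z|^2\Big].
\]
If $YY'>0$, then $|m|+\|\Sigma\|\le C\varrho$, and this drift is at least $-C$. If $YY'<0$, then $m$ is bounded and $\Sigma\Sigma^\top$ is close to $\Pi$. The bracket is then at least $1/16$, provided that $D$ and $R$ are small. Hence
\begin{equation}\label{cross}
\E\int_{t_1}^{\varsigma'}\chi\,\varrho^{-7/4}\,\dd t\le C .
\end{equation}

\textbf{Step 3. Local time at one scale.} Let $0<r\le R$. The noise vectors of $Y$ and $Y'$ are
\[v=(n,0),\qquad v'=(\sqrt{1-\delta^2}\,n',\ \delta n'),\]
where $n=v_\pm(t,X_t)$ and $n'=v_\pm(t,X'_t)$ according to the signs of $Y$ and $Y'$. We have
\[|v\wedge v'|^2=(1-\delta^2)|n\wedge n'|^2+\delta^2|n|^2|n'|^2 .\]
By this identity and Step 1, conditions (a)--(d) of Lemma \ref{loc} hold with a fixed $K$ as long as $r/4\le\varrho\le2r$ and $|Y|\le A\sqrt r$. For the drift bound in (b), note that on each side of the surface the drift of $Y$ is a uniformly continuous function of $(t,X_t)$. So that bound holds once $R$ is small.

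Put $\bar\theta_0=t_1$, and for $j\ge1$ define
\begin{align*}
\theta_j&=\varsigma'\wedge\inf\{t\ge\bar\theta_{j-1}:\ Y_t=0,\ r/2\le\varrho_t\le r\},\\
\bar\theta_j&=\varsigma'\wedge\inf\{t\ge\theta_j:\ |Y_t|=A\sqrt r\ \text{ or }\ |Z_t-Z_{\theta_j}|=r/4\}.
\end{align*}
By continuity of the paths, $\theta_j=\varsigma'$ for large $j$. Let $p_j=\p(\theta_j<\varsigma')$. Apply Lemma \ref{loc} on $[\theta_j,\bar\theta_j]$, conditionally on $\theta_j<\varsigma'$. It gives $\E(L_{\bar\theta_j}-L_{\theta_j})\le C\sqrt r\,p_j$, and
\[
\tfrac12p_j\le\p(|Z_{\bar\theta_j}-Z_{\theta_j}|=r/4)+\p(\theta_j<\varsigma'=\bar\theta_j).
\]
The last probabilities sum to at most one. By It\^o's formula and \eqref{cross},
\[
\sum_j\E|Z_{\bar\theta_j}-Z_{\theta_j}|^2\le C\,\E\int_{t_1}^{\varsigma'}\big(\chi\mathbf 1_{\{\varrho\le2r\}}+r^2\big)\,\dd t\le Cr^{7/4}.
\]
Therefore $\sum_jp_j\le Cr^{-1/4}$. The intervals $[\theta_j,\bar\theta_j]$ cover all times up to $\varsigma'$ at which $Y=0$ and $r/2\le\varrho\le r$. Thus
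\[
\E\int_{t_1}^{\varsigma'}\mathbf 1_{\{r/2\le\varrho\le r\}}\,\dd L\le Cr^{1/4}.
\]

\textbf{Step 4. Conclusion.} Since $\varrho\ge\delta>0$, summing over $r=2^{-l}R$, $l\ge0$, gives $\E L_{\varsigma'}\le CR^{1/4}$. For fixed $R$, \eqref{stab} shows that $\p(\varsigma'=\varsigma)\to1$ as $\delta\to0$. By Fatou's lemma, $\E L_\varsigma\le CR^{1/4}$. Letting $R\to0$ gives $\E L_\varsigma=0$, which contradicts Step 1.
\end{proof}

\end{document}
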